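\documentclass[letterpaper,12pt]{article}

\usepackage{mathptmx}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\MNPR}{\mathit{MNPR}}
\newcommand{\MFDR}{\mathit{MFDR}}
\newcommand{\MFNR}{\mathit{MFNR}}

\begin{document}

\title{Optimal classification regions in multiclass mixture models:\\ a short proof by bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite mixture model, a classification rule that may abstain should miss few observations from the classes of interest while keeping its error rate below a nominal level. For two such error rates, Mary-Huard, Perduca, Martin-Magniette and Blanchard showed that it is optimal to apply the Maximum A Posteriori (MAP) rule on a suitable level set, and that such a set exists when the observation has no atoms. We give a single, self-contained proof of both results in which no threshold has to be found. Optimality follows by integrating an inequality between pairs of points. Existence follows from a bisection on regions, which replaces both the usual quantile construction and the appeal to Sierpi\'nski's theorem. The proof also shows that, at one extreme value of the threshold, the original statements need an extra inclusion, which is necessary and sufficient.
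\end{abstract}

\section{Introduction}\label{Sect:intro}

Let $X$ be an observation in a measurable space $\X$, drawn from one of $P$ populations, and let $Z$ be its unobserved label. The density of $X$ is the mixture
\[
f(x)=\sum_{p=1}^P \pi_p f_p(x),
\]
whose weights and components are taken to be known. The MAP rule assigns $x$ to the class with the largest posterior probability
\[
\tau_p(x)=\prob{Z=p\mid X=x}=\frac{\pi_pf_p(x)}{f(x)}.
\]
When the classes overlap, this rule makes many errors, and it is natural to classify only the points of some region. The question is which region to choose, given that only $K\le P$ of the classes may matter.

\citet{MaryHuard21} answered this question for a Neyman-Pearson error rate (MNPR) and for a false discovery rate (MFDR). Their Propositions 1 and 2 state that a level set of an explicit criterion is optimal if it attains the nominal level, and that one does attain it if $X$ has no atoms. The two results are proved separately, along the lines of \citet{Neyman33}. Optimality is obtained by using the threshold as a multiplier. For existence, the threshold is defined as a quantile, one-sided limits are taken, and the values $0$ and $\infty$ are examined apart. The ties at the threshold are then split by the theorem of \citet{Sierpinski22}, according to which a finite atomless measure takes all intermediate values.

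Related results are usually proved in the same way, with the last step avoided by randomizing or by excluding ties. Randomization is the textbook solution \citep[Section 3.2]{Lehmann05}. It is used by \citet{Basu18} for a weighted false discovery rate, and by \citet{Franc23} for classification with a reject option, which corresponds to $K=P$. The recent proof of the Neyman-Pearson lemma by \citet{Tabri26}, based on partial matchings, also ends by tuning a scale parameter and a randomization probability. Ties are excluded by \citet{Marandon22}, who assume continuous posterior probabilities, and in the short multiplier argument of \citet{Bai26} for general risks and rewards. For nonrandomized regions in Euclidean space under several constraints, existence goes back to \citet{Dantzig51} and rests on Lyapunov's convexity theorem.

In this article we prove both propositions, with ties and without randomization, using nothing beyond the basic properties of the integral. We keep only one feature of a level set: every point inside ranks at least as well as every point outside. This property passes to monotone limits, so a region attaining the nominal level can be found by bisection. It also gives optimality directly.

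The ingredients are classical. The knapsack formulation, in which points of nonpositive cost are taken first and the others are ranked by a cost-to-gain ratio, is that of \citet{Basu18}; see also \citet{Dantzig57}. Integrating a two-point inequality is the device behind Chebyshev's integral inequality \citep{Hardy52}. The bisection is modelled on Bolzano's proof of the intermediate value theorem, and it is stopped by the exhaustion principle, the usual tool for Sierpi\'nski's theorem \citep[Section 215]{Fremlin01}. Our contribution is to run this argument on ranked regions, where it handles the threshold and the ties in one step.

Section~\ref{Sect:Def} sets out the error rates. Section~\ref{Sect:Shape} states the two propositions and puts them in a common form. Section~\ref{Sect:Ex} examines two limiting situations, and Section~\ref{Sect:Disc} compares the proof with the classical one. The proof itself is in Appendix A, and Appendix B translates it back to the two error rates.

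\section{Definitions}\label{Sect:Def}

\subsection{Restricted rules}

We write $\mu$ for the distribution of $X$. It \emph{has no atoms} if every set $D$ with $\mu(D)>0$ has a subset $F$ with $0<\mu(F)<\mu(D)$. All sets and maps are measurable. Where $f$ vanishes, $(\tau_1,\dots,\tau_P)$ is any fixed probability vector. The classes of interest are $1,\dots,K$, and we put
\[
\tau^*_K(x)=\max_{k\le K}\tau_k(x),\qquad s(x)=\sum_{k=1}^K\tau_k(x).
\]
When $K=P$ we have $s=1$, and we write $\tau^*$ for $\tau_K^*$. We use the convention $a/0=\infty$ for $a>0$.

A \emph{restricted rule} is a map $\psi:\X\to\{0,1,\dots,K\}$, where $0$ stands for abstention. Its \emph{region} is $R=\{\psi>0\}$.

\subsection{Error rates and optimality}

The next two definitions are those of \citet{MaryHuard21}.

\begin{definition}
The multiclass Neyman-Pearson, false discovery and false negative rates of a rule $\psi$ with region $R$ are
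\begin{align*}
\MNPR(\psi)&=\prob{\psi(X)\neq Z,\ X\in R},\\
\MFDR(\psi)&=\MNPR(\psi)/\mu(R),\quad\text{or $0$ if $\mu(R)=0$},\\
\MFNR(\psi)&=\prob{Z\le K,\ X\notin R}.
\end{align*}
\end{definition}

\begin{definition}
Fix $\alpha\in[0,1]$. A rule is MNPR-optimal if it has the smallest MFNR among the rules with $\MNPR\le\alpha$. It is MFDR-optimal if it has the smallest MFNR among the rules with $\MFDR\le\alpha$.
\end{definition}

\section{Optimal classification rules}\label{Sect:Shape}

\subsection{Choice of the labels on a fixed region}

For a rule $\psi$ with region $R$, conditioning on $X$ gives
\begin{equation}\label{eq:MAP}
\MNPR(\psi)=\int_R\bigl(1-\tau_{\psi(x)}(x)\bigr)\,d\mu(x)\ \ge\ \int_R(1-\tau^*_K)\,d\mu .
\end{equation}
Equality holds for the rule $\psi_R$ that picks, at each point of $R$, the first most probable class among $1,\dots,K$. Neither $\mu(R)$ nor the MFNR depends on the labels used on $R$. It is therefore enough to consider the rules $\psi_R$, and we call $R$ optimal when $\psi_R$ is.

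\subsection{Optimal region under an MNPR constraint}

\begin{proposition}\label{Prop:MNPR}
The region $\X$ is MNPR-optimal when $\MNPR(\psi_\X)\le\alpha$. In the opposite case, consider the regions $R^*\supseteq\{\tau^*_K=1\}$ such that $\MNPR(\psi_{R^*})=\alpha$ and, for some $\lambda\in[0,\infty]$,
\begin{equation}\label{eq:NP}
\left\{\frac{s}{1-\tau^*_K}>\lambda\right\}\subseteq R^*\subseteq\left\{\frac{s}{1-\tau^*_K}\ge\lambda\right\}.
\end{equation}
\begin{itemize}
\item[(a)] All these regions are MNPR-optimal.
\item[(b)] If $\mu$ has no atoms, there is at least one. Its threshold $\lambda$ is finite if $\alpha>0$.
\item[(c)] If $K=P$, \eqref{eq:NP} amounts to $\{\tau^*>\lambda'\}\subseteq R^*\subseteq\{\tau^*\ge\lambda'\}$ for some $\lambda'\in[0,1]$.
\end{itemize}
\end{proposition}

The inclusion $R^*\supseteq\{\tau^*_K=1\}$ already follows from \eqref{eq:NP} when $\lambda$ is finite.

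\subsection{Optimal region under an MFDR constraint}

\begin{proposition}\label{Prop:MFDR}
The region $\X$ is MFDR-optimal when $\MFDR(\psi_\X)\le\alpha$, and the empty region is MFDR-optimal when $\tau^*_K(X)<1-\alpha$ almost surely. In the remaining case, consider the regions $R^*\supseteq\{\tau^*_K\ge1-\alpha\}$ such that $\MFDR(\psi_{R^*})=\alpha$ and, for some $\lambda\in[0,\infty]$,
\begin{equation}\label{eq:FDR}
\left\{\frac{1-\alpha-\tau^*_K}{s}<\lambda\right\}\subseteq R^*\subseteq\left\{\frac{1-\alpha-\tau^*_K}{s}\le\lambda\right\}.
\end{equation}
\begin{itemize}
\item[(a)] All these regions are MFDR-optimal.
\item[(b)] If $\mu$ has no atoms, there is at least one. Its threshold $\lambda$ is finite if $s(X)>0$ almost surely.
\item[(c)] If $K=P$, \eqref{eq:FDR} reads $\{\tau^*>1-\alpha-\lambda\}\subseteq R^*\subseteq\{\tau^*\ge1-\alpha-\lambda\}$.
\end{itemize}
\end{proposition}

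The inclusion $R^*\supseteq\{\tau^*_K\ge1-\alpha\}$ already follows from \eqref{eq:FDR} when $\lambda>0$.

These are Propositions 1 and 2 of \citet{MaryHuard21}. As in their existence proofs, $\lambda=\infty$ is allowed. We have added the finiteness claims and the two inclusions. Section~\ref{Subsect:Extreme} shows that the statements are false without the inclusions.

\subsection{A form common to both problems}\label{Subsect:Common}

At level $\alpha=1$ both constraints are void, so let $\alpha<1$. Define a cost $c$ and a budget $b$ by
\[
(c,b)=(1-\tau^*_K,\ \alpha)\ \text{ for the MNPR},\qquad (c,b)=(1-\alpha-\tau^*_K,\ 0)\ \text{ for the MFDR},
\]
and put $C(R)=\int_Rc\,d\mu$ and $S(R)=\int_Rs\,d\mu$. Then $\MFNR(\psi_R)=S(\X)-S(R)$. By the equality case of \eqref{eq:MAP}, we have $\MNPR(\psi_R)=C(R)$ in the first problem, and $\MFDR(\psi_R)=\alpha+C(R)/\mu(R)$ in the second if $\mu(R)>0$. Null regions satisfy both constraints, so each problem reads
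\begin{equation}\label{eq:knapsack}
\text{maximize } S(R)\quad\text{subject to } C(R)\le b .
\end{equation}
Where $s=0$ we have $\tau^*_K=0$, hence $c>0$. The ratio $\rho=c/s$ is thus well defined in $(-\infty,\infty]$. Let $N=\{c\le0\}=\{\rho\le0\}$.

\begin{definition}
A region $R$ is \emph{ranked} if it contains $N$ and $\rho(x)\le\rho(y)$ for all $x\in R$ and $y\notin R$.
\end{definition}

\begin{proposition}\label{Prop:Common}
Suppose that $C(\X)>b$.
\begin{itemize}
\item[(a)] Every ranked region $R^*$ with $C(R^*)=b$ solves \eqref{eq:knapsack}.
\item[(b)] If $\mu$ has no atoms, there is such a region.
\end{itemize}
\end{proposition}

Proposition~\ref{Prop:Common} is proved in Appendix A. Appendix B checks that Propositions~\ref{Prop:MNPR} and~\ref{Prop:MFDR} are its two instances.

\section{Examples}\label{Sect:Ex}

This section is not used in the proofs.

\subsection{Extreme thresholds}\label{Subsect:Extreme}

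Let $X$ be uniform on $[0,1]$, with $K=P=2$ and $\alpha=1/4$. Take $\tau_1=3/4$ on $[0,1/2]$ and $\tau_1=1/2$ elsewhere. Then $\MFDR(\psi_\X)=3/8>\alpha$ and $N=[0,1/2]$. The region $[0,1/4]$ has MFDR equal to $\alpha$ and satisfies \eqref{eq:FDR} with $\lambda=0$. Yet it is not optimal, since $N$ has the same MFDR and a smaller MFNR. Replacing $3/4$ by $1$ and taking $\alpha=0$ gives the same failure for the MNPR, with $\lambda=\infty$. This value cannot simply be discarded: for two Gaussian components with equal variances and distinct means, no finite $\lambda$ gives $\MNPR=0$.

The inclusion $R^*\supseteq N$ is exactly what is missing. Adding $N$ to a region does not increase $C$, and $s>0$ on $N$, so every optimal region contains $N$ up to a null set. Conversely, adding $N$ preserves \eqref{eq:NP} and \eqref{eq:FDR}, and adding a null set changes no error rate. A region that meets the other conditions of Proposition~\ref{Prop:MNPR} or~\ref{Prop:MFDR} is therefore optimal if and only if it contains $N$ up to a null set. For randomized MFDR control with $K=P$, this condition appears in \citet{Franc23}.

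\subsection{Identical components}\label{Subsect:Identical}

Let $K=P=2$, $\pi_1=\pi_2=1/2$ and $f_1=f_2$. All points are tied, and $\MNPR(\psi_R)=\mu(R)/2$. Proposition~\ref{Prop:MNPR}(b) then says that an atomless probability measure takes every value in $(0,1)$, which is Sierpi\'nski's theorem. Any self-contained proof of the propositions must thus include a proof of that theorem.

\section{Discussion}\label{Sect:Disc}

For optimality, the multiplier argument is already very short when $0<\lambda<\infty$. The two-point inequality is about as short and covers the two extreme values as well. It also treats all admissible competitors, whereas Appendix B of \citet{MaryHuard21} considers only those with MFDR equal to $\alpha$, and cancels a factor $\lambda$ that may be zero.

The main saving is in existence. The classical proof has two stages: it locates a threshold, and then it needs Sierpi\'nski's theorem to split the ties. The bisection does both. For constant $\rho$ it is a proof of Sierpi\'nski's theorem, and a general $\rho$ only adds the option of cutting along a level set and the check that the regions stay ranked. There is no quantile, no one-sided limit and no separate treatment of $0$ or $\infty$. For the MFDR, no final argument is needed to show that the region has positive probability, since it contains $N$ from the start.

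If $\mu$ has atoms, the results can be applied to the pair $(X,W)$, with $W$ uniform on $[0,1]$ and independent of $(X,Z)$. This pair has no atoms and gives the same posterior probabilities, so one obtains an optimal randomized rule.

\section*{Appendix A: Proof of Proposition \ref{Prop:Common}}

\paragraph{(a) Optimality.}
Let $C(R)\le b=C(R^*)$, and put $U=R^*\setminus R$ and $V=R\setminus R^*$. We need $S(V)\le S(U)$, which is clear if $V$ is null. Otherwise $0<C(V)\le C(U)$, because $c>0$ outside $R^*$. For $x\in U$ and $y\in V$, clearing denominators in $\rho(x)\le\rho(y)$ gives
\[
c(x)\,s(y)\le c(y)\,s(x).
\]
(If $s(y)>0$, both ratios are finite. If $s(y)=0$, the inequality holds because $c(y)>0$.) Integrating over $U\times V$ yields
\[
C(U)\,S(V)\le C(V)\,S(U)\le C(U)\,S(U),
\]
and we divide by $C(U)$.

\paragraph{(b) Existence.}
Call \emph{bracket} a pair of ranked regions $A\subseteq B$ with $C(A)\le b\le C(B)$, and call $\mu(B\setminus A)$ its \emph{width}. A bracket $(A',B')$ is \emph{inside} $(A,B)$ if $A\subseteq A'\subseteq B'\subseteq B$.

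Start from the bracket $(A_0,B_0)=(N,\X)$. Among the brackets inside $(A_{n-1},B_{n-1})$, choose $(A_n,B_n)$ with width within $1/n$ of the infimum. Unions and intersections of ranked regions are ranked, so by dominated convergence $A=\bigcup_nA_n$ and $B=\bigcap_nB_n$ form a bracket. No bracket inside $(A,B)$ is narrower: it was a candidate at every step, so its width is at least $\mu(B_n\setminus A_n)-1/n\ge\mu(B\setminus A)-1/n$ for all $n$.

Suppose that $D=B\setminus A$ is not null. Then there is a set $E\subseteq D$ with $0<\mu(E)<\mu(D)$ such that $\rho(x)\le\rho(y)$ for all $x\in E$ and $y\in D\setminus E$. Indeed, if $\rho$ is not almost everywhere constant on $D$, take $E=D\cap\{\rho\le r\}$ for a suitable $r$. If $\rho=r$ almost everywhere on $D$, the absence of atoms gives $F\subseteq D\cap\{\rho=r\}$ with $0<\mu(F)<\mu(D)$, and we add to $F$ the null set $D\cap\{\rho<r\}$.

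The region $M=A\cup E$ is ranked. It contains $N$, and any pair $x\in M$, $y\notin M$ has $x\in A$, or $y\notin B$, or else $x\in E$ and $y\in D\setminus E$; in each case $\rho(x)\le\rho(y)$. According as $C(M)\ge b$ or $C(M)\le b$, the pair $(A,M)$ or the pair $(M,B)$ is a narrower bracket inside $(A,B)$, a contradiction. Hence $D$ is null, $C(A)=C(B)=b$, and $R^*=A$ is as required. \hfill$\square$

\section*{Appendix B: Proof of Propositions \ref{Prop:MNPR} and \ref{Prop:MFDR}}

The region $\X$ has zero MFNR, so it is optimal whenever it meets the constraint. Assume that it does not, so that $\alpha<1$ and $C(\X)>b$. A region $R\supseteq N$ is ranked if and only if
\begin{equation}\label{eq:level}
\{\rho<r\}\subseteq R\subseteq\{\rho\le r\}\quad\text{for some } r\in[0,\infty];
\end{equation}
for the ``only if'' part, take $r=\inf_{y\notin R}\rho(y)$.

\paragraph{MNPR.}
Here $N=\{\tau^*_K=1\}$ and the criterion in \eqref{eq:NP} is $1/\rho$, so \eqref{eq:NP} is \eqref{eq:level} with $r=1/\lambda$. The regions of Proposition~\ref{Prop:MNPR} are thus the ranked regions with $C(R^*)=b$, and Proposition~\ref{Prop:Common} gives their optimality and existence. If $\lambda=\infty$, then $R^*=N$ and $\alpha=C(N)=0$. For (c), use $s=1$ and $\tau^*>0$, and put $\lambda'=\max(0,1-1/\lambda)$.

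\paragraph{MFDR.}
Here $N=\{\tau^*_K\ge1-\alpha\}$. If $N$ is null, then $c>0$ almost everywhere, only null regions meet the constraint, and $\emptyset$ is optimal. Otherwise every $R^*\supseteq N$ has positive probability, so $\MFDR(\psi_{R^*})=\alpha$ means $C(R^*)=0$. Since \eqref{eq:FDR} is \eqref{eq:level} with $r=\lambda$, Proposition~\ref{Prop:Common} again gives optimality and existence. If $s(X)>0$ almost surely, then $\lambda=\infty$ would give $\mu(R^*)=1$ and $C(R^*)=C(\X)>0$, so $\lambda$ is finite. For (c), use $s=1$. \hfill$\square$

\end{document}
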